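# A Short Convergence Proof for DP-FedEXP via Inexact Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

DP-FedEXP is a differentially private federated learning algorithm whose server computes its step size from the noisy client updates. Takakura, Liew and Hasegawa proved a high-probability convergence bound for it on non-convex objectives. Their analysis must track a step size that is unbounded and correlated with the privacy noise. We give a shorter proof based on one observation: until the gradient reaches the error floor in the bound, the effective step size is at most $1/L$. Up to that time the algorithm is ordinary gradient descent with relative error $1/4$. The proof covers all three variants of the algorithm and uses no earlier lemma on federated optimization. For the PrivUnit variant, it also removes one term from the privacy error.

## 1 Introduction

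In federated learning (FL), a server trains a model by combining updates that $M$ clients compute on their own data. Randomizing these updates, or their average, gives differential privacy (DP). When the clients disagree, their average update is short and training is slow. FedEXP (Jhunjhunwala et al., 2023) compensates by multiplying the average by an adaptive global step size.

Takakura et al. (2025a) introduced DP-FedEXP, which carries this rule over to local DP (LDP) and central DP (CDP). Their main result (Theorems 4.5 and 4.6 of that paper) bounds the smallest gradient norm along the run. They identify the dependence between the step size and the noisy update as the main obstacle. The step size is a ratio of two noisy quantities, and its denominator can be arbitrarily small.

However, a bound on the *smallest* gradient norm is settled as soon as one iterate has a small gradient. This suggests a question:

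*Is there any difficulty left if only the rounds with a large gradient are analyzed?*

We show that very little is left. In such a round the denominator is large, so the extrapolated step lies in the range where the textbook descent inequality applies. Our contributions are the following.

- We prove the convergence theorems for LDP-FedEXP and CDP-FedEXP by a single reduction to inexact gradient descent. The privacy mechanism enters only through two one-sided inequalities.
- We rewrite the norm estimator used with PrivUnit as a square minus a constant. One Chernoff bound then covers the full range of privacy parameters and removes the $\sqrt{1/M}$ term from the privacy error.

### 1.1 Other Related Work

**Extrapolation in FL.** The closest work is the proof in Takakura et al. (2025a, Appendix D), which extends the non-convex analysis of Jhunjhunwala et al. (2023). We know of no other proof of their theorems. From these two papers we keep the step-size-weighted telescoping sum. From the former we also keep the idea of arguing pathwise on an event where the noise is small, with part of the noise absorbed into the squared update norms. Related step size rules are analyzed for convex objectives by Li et al. (2024) and Takakura et al. (2025b).

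**Inexact Gradient Methods.** It is well known that an inexact gradient method makes progress until the gradient is comparable to the error; see Berahas et al. (2021) and Polyak et al. (2022, Section 2.1). We borrow this case distinction. In those works the step size is fixed using $L$ or found by backtracking. Our point is that the DP-FedEXP rule obeys the same restriction automatically. The self-bounding estimate that we use for client drift is also of a standard kind (cf. Wang et al., 2020), and we prove it in place.

## 2 Problem Settings and Preliminaries

This section recalls the algorithm of Takakura et al. (2025a). Its privacy guarantees are separate results, which we neither use nor change.

### 2.1 Federated Learning

The goal is to minimize $F=\frac1M\sum_{i=1}^M f_i$ over $\mathbb R^d$, and $F^*$ denotes the minimum. In a round that starts from $w$, client $i$ takes $\tau$ gradient steps of size $\eta_l$:

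$$w_i^0=w,\qquad w_i^{j+1}=w_i^j-\eta_l\nabla f_i(w_i^j).$$

Its update $\Delta_i$ is $w_i^\tau-w$, clipped to norm at most $C$. We write

$$\gamma:=\eta_l\tau,\qquad \bar\Delta:=\frac1M\sum_{i=1}^M\Delta_i,\qquad H:=\frac1M\sum_{i=1}^M\|\Delta_i\|^2 .$$

### 2.2 DP-FedEXP

The server obtains private estimates $\bar c$ of $\bar\Delta$ and $s$ of $H$, and moves to

$$w^+=w+\eta_g\bar c,\qquad \eta_g=\max\Big\{1,\ \frac{s}{\|\bar c\|^2}\Big\},\tag{1}$$

with $\eta_g=1$ if $\bar c=0$. There are three variants. Each uses fresh, independent randomness for every client and round.

- **LDP with the Gaussian mechanism.** Client $i$ sends $c_i\sim\mathcal N(\Delta_i,\sigma^2I)$. Then $\bar c=\frac1M\sum_i c_i$ and $s=\frac1M\sum_i\|c_i\|^2-d\sigma^2$.
- **LDP with PrivUnit.** Client $i$ sends $c_i=\hat r_iz_i$. Here $z_i$ privatizes the direction of $\Delta_i$ with parameters $\varepsilon_0,\varepsilon_1$, and $\hat r_i$ privatizes its norm with parameter $\varepsilon_2$. Then $\bar c=\frac1M\sum_i c_i$ and $s=\frac1M\sum_i\hat s_i$, where $\hat s_i$ is a quadratic function of $\hat r_i$ (see Appendix B). As in Section 2.3 of the original paper, $0<\varepsilon_1\le d$, $\varepsilon_2=\Omega(1)$, and
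$$\sigma^2:=C^2\max\{\varepsilon_1^{-1},\,(e^{\varepsilon_1}-1)^{-2}\}.$$
- **CDP.** The server draws $\bar c\sim\mathcal N(\bar\Delta,\frac{\sigma^2}{M}I)$ and sets $s=H+\xi$, where $\xi\sim\mathcal N(0,\sigma_\xi^2)$ and $\sigma_\xi=d\sigma^2/M$.

We number the rounds $t=0,\dots,T-1$. Round $t$ starts from $w^{(t)}$ and uses the step size $\eta_g^{(t)}$. Constants in $O(\cdot)$ are numerical, except that for PrivUnit they may depend on the lower bound for $\varepsilon_2$.

## 3 Proposed Approach: Reduction to Inexact Gradient Descent

The update (1) can be written as

$$w^+=w-\alpha v,\qquad \alpha:=\gamma\eta_g,\qquad v:=-\bar c/\gamma .$$

For an $L$-smooth objective, such a step decreases $F$ whenever $v$ is close to $\nabla F(w)$ and $\alpha\le 1/L$. This is a deterministic fact, so any dependence between $\alpha$ and $v$ is irrelevant.

To bound $\alpha$ we do not need $s$ to be close to $H$. A crude upper bound on $s$ is enough, which motivates the following definition.

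**Definition 3.1 (Accurate round).** A round is *$\rho$-accurate* if

$$\|\bar c-\bar\Delta\|^2\le\rho\qquad\text{and}\qquad s\le 4H+\rho .$$

## 4 Theoretical Analysis

We work under the two assumptions of the original paper.

**Assumption 4.1 (Smoothness and Lipschitz continuity).** Every $\nabla f_i$ is $L$-Lipschitz and has norm at most $G$.

**Assumption 4.2 (Bounded gradient diversity).** At every $w$, $\frac1M\sum_i\|\nabla f_i(w)-\nabla F(w)\|^2\le\sigma_g^2$.

All results in this section assume both, together with

$$C=\eta_l\tau G\qquad\text{and}\qquad \kappa:=\eta_lL\tau\le\tfrac1{24}.$$

Since $\|w_i^\tau-w\|\le\eta_l\tau G$, clipping is inactive and $\Delta_i=w_i^\tau-w$.

### 4.1 A Single Round

The first proposition concerns only the noise, and the second is deterministic.

**Proposition 4.3 (Rounds are accurate).** For any starting point and any $q\ge1$, a round is $\rho$-accurate with probability at least $1-2e^{-q^2/2}$, where $\rho$ does not depend on the starting point and

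$$\rho=\begin{cases}4\sigma^2q^2\big(d/M+\sqrt{d/M}\big)&\text{for LDP with the Gaussian mechanism},\\[2pt] O(\sigma^2q^2d/M)&\text{for LDP with PrivUnit},\\[2pt] 4\sigma^2q^2d/M&\text{for CDP}.\end{cases}$$

**Proposition 4.4 (Descent above the floor).** Suppose that a $\rho$-accurate round starts from a point $w$ with

$$\|\nabla F(w)\|^2>\Phi:=\max\{24\kappa\sigma_g^2,\ 64\rho/\gamma^2\}.$$

Then $\|v-\nabla F(w)\|\le\frac14\|\nabla F(w)\|$ and $\alpha\le1/L$. Consequently,

$$F(w^+)\le F(w)-\tfrac13\gamma\eta_g\|\nabla F(w)\|^2 .$$

Both are proved in Appendix C.

### 4.2 Utility

**Theorem 4.5 (LDP case).** Let $q\ge1$. With probability at least $1-Te^{-q^2}$, LDP-FedEXP satisfies

$$\min_{0\le t<T}\|\nabla F(w^{(t)})\|^2\le\max\Bigg\{\underbrace{\frac{3\,(F(w^{(0)})-F^*)}{\eta_l\tau\sum_{t=0}^{T-1}\eta_g^{(t)}}}_{\text{initialization error}},\ \ \underbrace{24\,\eta_lL\tau\sigma_g^2}_{\text{global variance}},\ \ \underbrace{O\Big(\frac{\sigma^2q^2}{(\eta_l\tau)^2}\,N\Big)}_{\text{privacy error}}\Bigg\},\tag{2}$$

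where $N=d/M+\sqrt{d/M}$ for the Gaussian mechanism and $N=d/M$ for PrivUnit.

**Theorem 4.6 (CDP case).** Let $q\ge1$. With probability at least $1-Te^{-q^2}$, CDP-FedEXP satisfies (2) with $N=d/M$.

Appendix D derives both theorems from the two propositions.

**Comparison with the Original Statement.** Takakura et al. (2025a) assume in addition that $\kappa=\Theta(1)$ and $q\le\sqrt M$. With probability at least $1-Te^{-cq^2}$ for a numerical constant $c$, their bound is

$$O\Big(\frac{F(w^{(0)})-F^*}{\eta_l\tau\sum_t\eta_g^{(t)}}\Big)+O\big(\eta_l^2L^2\tau(\tau-1)\sigma_g^2\big)+O(\eta_lL\tau\sigma_g^2)+O\Big(\frac{L\sigma^2q^2}{\eta_l\tau}N'\Big).$$

Here $N'=N$ for the Gaussian LDP and CDP variants, and $N'=d/M+\sqrt{1/M}$ for PrivUnit. When $\kappa=\Theta(1)$, we have $(\eta_l\tau)^{-2}=\Theta(L/(\eta_l\tau))$. Hence (2) implies all three of their bounds, with $c=1$.

Their second term is dominated by their third, so its absence from (2) is not a gain. The absence of $\sqrt{1/M}$ is a gain when $d\ll\sqrt M$.

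**Comparison with the Original Proof.** The original argument proves a descent inequality at every iterate. It carries the maximum in (1) through that inequality, splits the result into four error terms, and imports a drift lemma from Jhunjhunwala et al. (2023). The noise terms are then handled by seven auxiliary lemmas (A.1–A.3 and B.1–B.4 there).

Here the step size rule is used once, to check that $\alpha\le1/L$, and the descent inequality has no additive error term. The imported drift lemma, the chi-squared computation, the vector Bernstein inequality and the variance bound for ScalarDP are not needed. Also, the original tail bound for PrivUnit (Lemma B.4 there) assumes $\varepsilon_1,\varepsilon_2=O(1)$. Our argument includes the large values that the theorem allows.

**Comparison with DP-FedAvg.** DP-FedAvg is the case $\eta_g\equiv1$. By Proposition 4.4, every accurate round above the floor has $\eta_g\le1/\kappa$. So when $\kappa=\Theta(1)$, extrapolation improves the initialization error by at most a constant factor before the floor is reached.

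**Remark 4.7 (Indexing).** The original statement writes the minimum over $t\in[T]$. We read this as ranging over the starting points of the $T$ rounds, which is what the original proof bounds.

The point $w^{(0)}$ cannot be left out. Take $d=\tau=T=1$, $M=2$, $\gamma=1/25$ and $f_{1,2}(w)=\varphi(w)\pm w$, where $\varphi'(w)$ is $w$ truncated to $[-K,K]$ and $K\ge1$. Then $L=\sigma_g=1$. Starting from $w^{(0)}=\gamma/(K+1)$, the noiseless update gives

$$w^{(1)}=(1-\gamma)w^{(0)}-(K+1)<-K .$$

With Gaussian noise, $w^{(1)}<-K$ still holds with probability tending to one as $\sigma\to0$. Thus $|F'(w^{(1)})|^2=K^2$ is arbitrarily large, while the bound stays $O(1)$.

## 5 Conclusion

Above its error floor, DP-FedEXP is with high probability an inexact gradient method with step size at most $1/L$. Its convergence theorems follow from this fact and a telescoping sum. The same proof applies to any other privacy mechanism whose rounds are accurate in the sense of Definition 3.1.

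## A Auxiliary Results

**Lemma A.1 (Textbook tail bounds).** For $q>0$, each of the following holds with probability at least $1-e^{-q^2/2}$.

(a) If $W$ is a Gaussian vector with any mean and covariance $\nu^2I$, then $\|W\|\le\sqrt{\mathbb E\|W\|^2}+\nu q$.

(b) If $\bar x$ is the average of $M$ independent random vectors of norm at most $R$, then $\|\bar x-\mathbb E\bar x\|\le R(1+q)/\sqrt M$.

(c) If $\bar Z$ is the average of $M$ independent random variables $Z_i\in[0,B]$, and $0<\theta\le1$, then $\bar Z\le(1+\theta)\,\mathbb E\bar Z+Bq^2/(2\theta M)$.

*Proof.* (a) A $\nu$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\nu q$ with probability at most $e^{-q^2/2}$ (Boucheron et al., 2013, Theorem 5.6). Apply this to $\|W\|$ and use Jensen's inequality.

(b) Suppose that a function of $M$ independent variables changes by at most $2R/M$ when one variable changes. By McDiarmid's inequality, it exceeds its mean by more than $Rq/\sqrt M$ with probability at most $e^{-q^2/2}$ (ibid., Theorem 6.2). The norm $\|\bar x-\mathbb E\bar x\|$ is such a function, and its second moment is at most $R^2/M$.

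(c) By convexity, $\mathbb Ee^{\theta Z_i/B}\le1+(e^\theta-1)\mathbb EZ_i/B\le e^{\theta(1+\theta)\mathbb EZ_i/B}$. Multiply over $i$ and apply Markov's inequality. ∎

## B Brief Review of PrivUnit

Fix a client and drop the index $i$. Let $r=\|\Delta\|\le C$. The two randomizers below are due to Bhowmick et al. (2018) and are run independently.

**Direction (PrivUnit).** The input is $x=\Delta/r$, or any unit vector if $r=0$. The output $z$ is a rescaled uniform sample from a spherical cap around $x$ with probability $e^{\varepsilon_0}/(1+e^{\varepsilon_0})$, and from its complement otherwise. The cap is chosen to saturate the privacy constraint for $\varepsilon_1$. We use only the standard guarantee that, for $0<\varepsilon_1\le d$,

$$\mathbb Ez=x,\qquad \|z\|^2=O\big(d\max\{\varepsilon_1^{-1},(e^{\varepsilon_1}-1)^{-2}\}\big)=O(d\sigma^2/C^2)\quad\text{almost surely}.\tag{3}$$

See Bhowmick et al. (2018, Lemma 4.1 and Proposition 4), restated in Shah et al. (2022, Proposition D.1).

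**Norm (ScalarDP).** Let $k=\lceil e^{\varepsilon_2/3}\rceil$ and $a=(k+1)/(e^{\varepsilon_2}-1)$. Let $U$ be uniform on the grid $\{0,C/k,\dots,C\}$. The mechanism has three steps.

1. Round $r$ at random to a neighboring grid point $X$, so that $\mathbb EX=r$.
2. Set $Y=X$ with probability $1/(1+a)$, and $Y=U$ otherwise. This is randomized response, with $\Pr[Y=X]=e^{\varepsilon_2}/(e^{\varepsilon_2}+k)$.
3. Output $\hat r=(1+a)Y-aC/2$.

Thus $\mathbb E\hat r=r$ and $|\hat r|\le(1+a)C$. Since $k\le2e^{\varepsilon_2/3}$ and $\varepsilon_2=\Omega(1)$,

$$a\le ak^2\le\frac{16}{1-e^{-\varepsilon_2}}=O(1).\tag{4}$$

**Norm Estimator.** The server recovers $\hat r$ from $\hat rz$; the exceptional values of $\varepsilon_2$ for which this fails are excluded in the original paper. Put

$$\beta:=\frac{C^2}{8k^2},\qquad \lambda:=a\,\mathbb EU^2=aC^2\,\frac{2k+1}{6k}.$$

Algorithm 4 of Takakura et al. (2025a) sets $\hat s=(\hat r^2-\mathsf c_2\hat r-\mathsf c_3)/(1+\mathsf c_1)$. In our notation its constants are

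$$\mathsf c_1=a,\qquad \mathsf c_2=-aC,\qquad \mathsf c_3=(1+a)(2\beta+\lambda)-a^2C^2/4 .$$

**Lemma B.1.** Let $Z:=(1+a)Y^2$. Then $\hat s=Z-2\beta-\lambda$ and $\mathbb EZ\le3r^2+\beta+\lambda$.

*Proof.* The identity follows from $(\hat r+aC/2)^2=(1+a)^2Y^2$. Step 2 gives $\mathbb EZ=\mathbb EX^2+\lambda$. Since $0\le X\le r+C/k$ and $\mathbb EX=r$, we have $\mathbb EX^2\le r^2+rC/k\le3r^2+\beta$. ∎

## C Proofs for Section 4.1

### C.1 Proof of Proposition 4.3

The starting point determines the $\Delta_i$. For each variant we apply Lemma A.1 twice, once for $\bar c$ and once for $s$.

**LDP case (Gaussian).** Let $\nu=\sigma/\sqrt M$. Since $\bar c-\bar\Delta\sim\mathcal N(0,\nu^2I)$, part (a) gives

$$\|\bar c-\bar\Delta\|^2\le\nu^2(\sqrt d+q)^2\le4\sigma^2q^2d/M.\tag{5}$$

The stacked vector $W=(c_1,\dots,c_M)/\sqrt M$ is Gaussian with covariance $\nu^2I$, and $\mathbb E\|W\|^2=H+d\sigma^2$. So part (a) also gives

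$$s=\|W\|^2-d\sigma^2\le H+2\nu q\big(\sqrt H+\sigma\sqrt d\big)+\nu^2q^2\le2H+\frac{2\sigma^2q^2}{M}+2\sigma^2q\sqrt{\frac dM}.$$

**LDP case (PrivUnit).** By (3) and (4), $\mathbb Ec_i=\Delta_i$ and $\|c_i\|^2=O(d\sigma^2)$. Part (b) gives $\|\bar c-\bar\Delta\|^2=O(\sigma^2q^2d/M)$.

Next, apply part (c) to the variables $Z_i$ of Lemma B.1, with $B=(1+a)C^2$ and $\theta=\beta/(3\beta+\lambda)$. Since $\theta\le\frac13$ and $\theta(\beta+\lambda)\le\beta$,

$$s\le(1+\theta)(3H+\beta+\lambda)-2\beta-\lambda+\frac{Bq^2}{2\theta M}\le4H+\frac{Bq^2}{2\theta M}.$$

By (4), $B=O(C^2)$ and $1/\theta\le3+8ak^2=O(1)$. Also $C^2\le d\sigma^2$, because $\varepsilon_1\le d$. The last term is therefore $O(\sigma^2q^2d/M)$.

**CDP case.** The vector $\bar c-\bar\Delta$ has the same law as in the Gaussian LDP case, so (5) applies. Part (a) in dimension one gives $s-H\le|\xi|\le(1+q)\sigma_\xi\le4\sigma^2q^2d/M$. ∎

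### C.2 Proof of Proposition 4.4

Write $g=\nabla F(w)$, $g_i=\nabla f_i(w)$ and $V^2=\frac1M\sum_i\|g_i\|^2$. Assumption 4.2 gives $V^2\le\|g\|^2+\sigma_g^2$. Hence $\kappa\le\frac1{24}$ and $\|g\|^2>\Phi$ imply

$$\kappa V^2\le\frac{\|g\|^2}{12},\qquad (2\kappa V)^2\le\frac{\|g\|^2}{72},\qquad \frac{\rho}{\gamma^2}\le\frac{\|g\|^2}{64}.\tag{6}$$

**Direction.** Let $D_i=\max_{0\le j<\tau}\|\nabla f_i(w_i^j)-g_i\|$. Client $i$ stays within distance $\gamma(\|g_i\|+D_i)$ of $w$. Smoothness gives $D_i\le\kappa(\|g_i\|+D_i)$, so $D_i\le2\kappa\|g_i\|$. Since $-\Delta_i/\gamma$ is the average of the client's $\tau$ gradients,

$$\|\Delta_i/\gamma+g_i\|\le2\kappa\|g_i\|.\tag{7}$$

Averaging over $i$, and using accuracy and (6), we obtain

$$\|v-g\|\le2\kappa V+\sqrt\rho/\gamma\le\tfrac14\|g\|.$$

In particular, $\|v\|\ge\frac34\|g\|>0$.

**Step Size.** By (7), $4H/\gamma^2\le4(1+2\kappa)^2V^2\le5V^2$. Accuracy and (6) now give

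$$\frac{\kappa s}{\gamma^2}\le5\kappa V^2+\frac{\rho}{\gamma^2}\le\frac12\|g\|^2\le\|v\|^2=\frac{\|\bar c\|^2}{\gamma^2}.$$

Therefore $L\alpha=\max\{\kappa,\ \kappa s/\|\bar c\|^2\}\le1$.

**Descent.** By the smoothness of $F$ and $L\alpha\le1$,

$$F(w^+)-F(w)\le-\alpha\langle g,v\rangle+\frac\alpha2\|v\|^2=-\frac\alpha2\big(\|g\|^2-\|v-g\|^2\big)\le-\frac\alpha3\|g\|^2 .\qquad∎$$

## D Proof for Theorems 4.5 and 4.6

Apply Proposition 4.3 with $2q$ in place of $q$ to each round, conditionally on the earlier rounds. By the union bound, all $T$ rounds are $\rho$-accurate with probability at least $1-2Te^{-2q^2}\ge1-Te^{-q^2}$, where $\rho=O(\sigma^2q^2N)$.

On this event, let $m=\min_{0\le t<T}\|\nabla F(w^{(t)})\|^2$. If $m\le\Phi$, then (2) holds because of its last two terms. Otherwise Proposition 4.4 applies to every round, and summing over the rounds gives

$$\frac{\gamma m}{3}\sum_{t=0}^{T-1}\eta_g^{(t)}\le F(w^{(0)})-F(w^{(T)})\le F(w^{(0)})-F^* .$$

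So $m$ is at most the first term in (2). ∎
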